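# Finite-State Couplings of Markov Sources on Different Alphabets and Applications to Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vidyasagar defined a metric between probability distributions on different finite sets by means of minimum entropy couplings, and asked for an extension to Markov and hidden Markov processes. We study the distance $d_N$ obtained by minimizing the variation of information rate over hidden Markov couplings with $N$ states. For i.i.d. processes, $d_1$ is the original metric. We assume that each process has positive entropy rate and is either an irreducible aperiodic Markov chain or a hidden Markov process satisfying a positivity condition. If the entropy rates differ, then $d_N$ converges to their difference at least polynomially fast. If they agree, then $d_N\log N\to(\sigma_X-\sigma_Y)^2/2$, where $\sigma^2$ is the variance rate of the information. If the variance rates also agree, then $d_N$ is bounded above by a negative power of $N$. In that case it is bounded below by another power, unless the Rényi entropy rates coincide at all orders near one. Thus the number of states needed for an $\epsilon$-optimal coupling is either at most polynomial in $1/\epsilon$, or exponential with an explicit exponent. The results are applied to order reduction.

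# 1 Introduction

## 1.1 Motivation

To replace a finely quantized signal by a coarser one, we need to compare processes on different alphabets. For probability distributions $\boldsymbol\phi,\boldsymbol\psi$ on finite sets, Vidyasagar [15] proposed the distance

$$d(\boldsymbol\phi,\boldsymbol\psi)=\min\{H(U|V)+H(V|U):U\sim\boldsymbol\phi,\ V\sim\boldsymbol\psi\}.$$

This was the first step in a program whose next stage was to cover Markov chains and hidden Markov models.

The one-shot problem, now called minimum entropy coupling, has since been studied closely. It is strongly NP-hard [6], it can be solved efficiently to within one bit [1], and it has an additive approximation scheme [2]. Here we take up the problem for processes. The natural couplings of two finite-state models are themselves finite-state models. So we ask: *How close can two Markov processes be brought by a coupling of a given order, and which of their features determine the answer?*

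## 1.2 A General Observation

The order of the coupling has to enter the definition. For long blocks of two i.i.d. processes, the minimum joint entropy per letter tends to the larger of the two entropies [16]. Hence the unrestricted distance rate is just $|H(\boldsymbol\phi)-H(\boldsymbol\psi)|$. We shall see that the same collapse occurs for Markov sources. All further distinctions appear in the number of states needed to approach this limit.

## 1.3 Contributions of the Paper

We treat irreducible aperiodic Markov chains and hidden Markov processes satisfying the positivity condition of Definition 2, always with positive entropy rate $h$. Let $\sigma^2$ be the variance rate of the information. Let $N(\epsilon)$ be the least number of states of a coupling whose variation of information rate is within $\epsilon$ of $|h_X-h_Y|$. Our main result, Theorem 1, gives a dichotomy:

$$\log N(\epsilon)\sim\frac{(\sigma_X-\sigma_Y)^2}{2\epsilon}\quad\text{if } h_X=h_Y \text{ and }\sigma_X\ne\sigma_Y,$$

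while $\log N(\epsilon)=O(\log(1/\epsilon))$ in every other case. Consequently, a reduced-order model can be coupled to a source almost losslessly, with polynomially many states, exactly when it matches the two numbers $h$ and $\sigma$.

The closest earlier results concern exact isomorphisms. Parry [11] and Harvey and Peres [4] showed that $\sigma$ is preserved by finitary codes whose coding lengths have suitable moments. Parry and Tuncel [13] studied finite equivalence of Markov chains, which preserves all Rényi entropy rates. Kozen and Soloviev [7] studied the entropy lost by finite-state protocols that convert one source into another at a variable rate. Our couplings are synchronous and have exact marginals, and our lower bounds apply to all hidden Markov couplings.

Several ingredients are borrowed. The queue in Section 4.3 is a truncated form of Meshalkin's code [10]. The carry in Section 4.2 is an approximate form of the intertwining relation of [13]. Section 3 uses the truncated variation of Brownian motion [9]. Section 5 starts from the dyadic coupling of Komlós, Major and Tusnády [5]. Run directly for $n$ steps, that coupling uses order $\log^2 n$ bits of memory. The main technical step is to run it with $O(\log n)$ bits, in such a way that either output nearly determines the other. The dyadic cells used for this are in the spirit of [8].

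# 2 The Distance of Order $N$

## 2.1 Concepts from Information Theory

Logarithms are to base two, and $\ln$ is the natural logarithm. The letters $c,C$ denote positive constants that depend on the processes and may change from line to line. We write $X^n=(X_1,\dots,X_n)$.

The **information** of a random variable $U\sim\boldsymbol\phi$ is $\iota(U)=-\log\phi_U$. The **variation of information** $v(U,V)=H(U|V)+H(V|U)$ satisfies the triangle inequality [15]. We use Fano's inequality in the following form: if $U$ takes at most $M\ge2$ values and can be guessed from $V$ with error probability $\eta$, then $H(U|V)\le3\sqrt\eta\log M$.

**Lemma 1** *Suppose the informations $J,J'$ of $\boldsymbol\phi,\boldsymbol\psi$ can be coupled so that $E\min\{1,|J-J'|\}\le\eta$. Then some coupling of $\boldsymbol\phi$ and $\boldsymbol\psi$ gives probability at least $1-\eta$ to the graph of a partial bijection.*

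**Proof:** Sort both distributions in decreasing order. We have $\#\{j:\phi_j>s\}=E[2^J1\{s<2^{-J}\}]$, and similarly for $\boldsymbol\psi$. Therefore

$$\sum_j\min\{\phi_j,\psi_j\}=\int_0^\infty\min\big\{\#\{\phi_j>s\},\#\{\psi_j>s\}\big\}\,ds\ \ge\ E\,2^{-|J-J'|}\ge1-\eta.$$

A maximal coupling of the sorted distributions now has the required property. ∎

## 2.2 Setting Up the Problem

**Definition 1** *A **machine** with $N$ states consists of an initial distribution and nonnegative $N\times N$ matrices $M(z)$ whose sum is stochastic. From state $s$ it emits $z$ and moves to $s'$ with probability $M_{ss'}(z)$. If the initial distribution is stationary, the machine is a **hidden Markov model**.*

**Definition 2** *A **source** is a stationary process on a finite alphabet, with positive entropy rate, such that either*

1. *it is an irreducible aperiodic Markov chain, or*
2. *it has a hidden Markov model in which every column of every $M(z)$ is either zero or strictly positive.*

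The second class contains all deterministic or memoryless noisy observations of a Markov chain with positive transition probabilities.

**Definition 3** *The **distance of order $N$** between sources $X,Y$ is*

$$d_N(X,Y)=\inf\lim_{n\to\infty}\frac1n v(X^n,Y^n)=\inf\,\{2h_{(X,Y)}-h_X-h_Y\},$$

*where the infimum is over hidden Markov models with at most $N$ states that emit pairs and have the given marginal processes.*

For i.i.d. sources, $d_1=d$. For fixed $N>1$ we do not assert a triangle inequality.

Three facts about machines will be used without further comment. First, periodic time dependence is removed by adding a clock to the state. Second, a distribution on sequences $(\xi_1,\dots,\xi_n)$ that is a product of functions of consecutive pairs is a Markov chain.

Third, the initial distribution of a coupling need not be stationary, as long as both marginal processes are correct. Replace it by the Cesàro limit of the state distributions. This preserves the marginals. For the output $Z$, the original machine satisfies $\sum_{t<n}H(Z_{t+1}^{t+k}|s_t)\le kH(Z^{n+k})$ for every $k$, so the entropy rate does not increase.

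Let $p(x|a)$ be the probability that a source emits $x$ after the word $a$, and put $\iota(x|a)=-\log p(x|a)$. The possible words are the paths of a primitive graph, and

$$|\iota(x|aw)-\iota(x|a'w)|\le Ce^{-c|w|}\tag{1}$$

whenever $w$ is nonempty and the words involved are possible. Also, the posterior distribution of the state after $w$ depends on the initial distribution by at most $Ce^{-c|w|}$. These statements are immediate for Markov chains. For the second class they follow from Birkhoff's theorem that a positive matrix contracts the projective metric [14]. In particular,

$$\iota(aw)=\iota(a)+\iota(w)+O(1).\tag{2}$$

The next lemma is a standard form of the Ruelle–Perron–Frobenius theorem. Put $S_n=\iota(X^n)$. Give two distinct possible words the distance $e^{-cj}$, where $j$ is the length of their longest common suffix.

**Lemma 2** *For complex $\theta$ near zero, the operator*

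$$T_\theta f(a)=\sum_xp(x|a)e^{\theta\iota(x|a)}f(ax)$$

*on bounded Lipschitz functions has an eigenvalue $e^{\Lambda(\theta)}$ with eigenfunction $r_\theta$. Both are analytic in $\theta$ and real for real $\theta$, with $\Lambda(0)=0$ and $r_0=1$. Uniformly in $t,n$ and the past,*

$$\ln E\big[e^{\theta(S_{t+n}-S_t)}\,\big|\,X^t\big]=n\Lambda(\theta)+O(|\theta|).\tag{3}$$

**Proof:** By (1), $\mathrm{Lip}(T_0^nf)\le e^{-cn}\mathrm{Lip}f+C\,\mathrm{osc}f$. The continuations of any two words can be coupled so that, with probability bounded below, they agree forever after a bounded time. Hence $\mathrm{osc}(T_0^nf)\le(1-c)\,\mathrm{osc}f+Ce^{-cn}\mathrm{Lip}f$ for large $n$.

So, modulo constants, a power of $T_0$ contracts $\mathrm{osc}+\gamma\,\mathrm{Lip}$ for small $\gamma$. Analytic perturbation of the simple isolated eigenvalue $1$ gives $\Lambda$ and $r_\theta$. It also shows that $e^{-n\Lambda(\theta)}T_\theta^n1$ is uniformly bounded. This function equals one at $\theta=0$, so Cauchy's estimate gives (3). ∎

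We have $h=\Lambda'(0)$, and we define $\sigma\ge0$ by $\sigma^2=\Lambda''(0)=\lim\mathrm{Var}(S_n)/n$. The ratio $\Lambda(\theta)/\theta$ is the Rényi entropy rate of order $1-\theta/\ln2$.

A Hölder function with zero variance rate under a mixing Gibbs measure is cohomologous to a constant [12, Chapter 4]. Hence $\sigma=0$ implies $\Lambda(\theta)=h\theta$.

## 2.3 The Main Theorem

**Theorem 1** *Let $X,Y$ be sources. The inequalities below hold for all sufficiently large $N$.*

*(a) If $h_X\ne h_Y$, then $0\le d_N(X,Y)-|h_X-h_Y|\le N^{-c}$.*

*(b) If $h_X=h_Y$, then*
$$\lim_{N\to\infty}d_N(X,Y)\log N=\tfrac12(\sigma_X-\sigma_Y)^2.$$

*(c) If $h_X=h_Y$ and $\sigma_X=\sigma_Y$, then $d_N(X,Y)\le N^{-c}$. If in addition $\Lambda_X\not\equiv\Lambda_Y$, then $d_N(X,Y)\ge N^{-C}$.*

For i.i.d. sources, $\Lambda_X\equiv\Lambda_Y$ only when the positive letter probabilities agree up to a permutation.

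**Example 1** *Meshalkin's distributions $[\frac14\ \frac14\ \frac14\ \frac14]$ and $[\frac12\ \frac18\ \frac18\ \frac18\ \frac18]$ both have entropy two. Their values of $\sigma$ are zero and one. So the corresponding i.i.d. sources satisfy $d_N\sim1/(2\log N)$.*

# 3 Lower Bounds on the Distance

In this section $Z=(X,Y)$ is a hidden Markov coupling with $N$ states and variation of information rate $\bar v$.

**Theorem 2** *If two sources have the same entropy rate, then $\liminf d_N\log N\ge\frac12(\sigma_X-\sigma_Y)^2$.*

**Proof:** We may assume that $\sigma_X>\sigma_Y$. For a time interval $I$ put

$$V(I)=2\iota(Z_I)-\iota(X_I)-\iota(Y_I)\ \ge\ |\iota(X_I)-\iota(Y_I)|.$$

Since $H(Z^n|s_0)\le nh_Z$, we have $EV([1,n])\le n\bar v+2\log N$.

Let $a,w$ be the outputs on adjacent intervals $I,I'$, and let $s$ be the state between them. Then

$$\frac{P(w|a)}{P(w)}\le N\cdot\frac{P(w|a)}{P(w|s)}\cdot\frac1{NP(s)},$$

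and each of the last two factors has expectation at most one. Together with (2), this gives

$$V(I)+V(I')\le V(I\cup I')+2\log N+R,\qquad R\ge0,\quad ER=O(1).\tag{4}$$

Fix $T>0$ and an integer $k$, and let $n=k\lfloor T\log^2N/k\rfloor$. For $\mathbf z=(z_0,\dots,z_k)$ define the convex function

$$F(\mathbf z)=\max_{0=j_0<\dots<j_m=k}\ \sum_{l=1}^m\big(|z_{j_l}-z_{j_{l-1}}|-2\big)\ \ge\ -2 .$$

Take $z_j=(S^X_{jn/k}-S^Y_{jn/k})/\log N$. Applying (2) and (4) to each of the finitely many partitions gives

$$EF(\mathbf z)\le T\bar v\log N+o(1).\tag{5}$$

By (3), every weak limit of $\mathbf z$ has the form $\sigma_XW-\sigma_YW'$. Here $W,W'$ are standard Brownian motions sampled at the times $jT/k$, and their joint distribution is arbitrary. Put $\varsigma=\sigma_X-\sigma_Y$ and $\gamma=\sigma_Y/\sigma_X$. Then

$$\varsigma W=(1-\gamma)(\sigma_XW-\sigma_YW')+\gamma\,\varsigma W'.$$

So convexity gives $EF(\sigma_XW-\sigma_YW')\ge EF(\varsigma W)$. Apply Fatou's lemma to (5), and then let $k\to\infty$ through powers of two. We obtain

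$$T\liminf d_N\log N\ \ge\ E\sup\sum_l\big(\varsigma|W_{t_l}-W_{t_{l-1}}|-2\big),\tag{6}$$

where the supremum is over partitions of $[0,T]$.

Run $\varsigma W$ until it falls $2$ below its running maximum. Then run it until it rises $2$ above its new running minimum, and continue alternately. These stages are i.i.d. up to sign. The fall from the maximum is a reflected Brownian motion, so a stage has mean duration $4/\varsigma^2$. By optional stopping, its extremum is at mean distance $2$ from its starting value.

Partition time at these extrema. Apart from the two end terms, each summand in (6) is one of these distances. The renewal–reward theorem shows that the right side of (6) is at least $(1-o(1))T\varsigma^2/2$ as $T\to\infty$. ∎

**Theorem 3** *If two sources have $\Lambda_X\not\equiv\Lambda_Y$, then $d_N\ge N^{-C}$ for large $N$.*

**Proof:** Conditioning on the states at all multiples of $n$ gives $H(Y^{kn}|X^{kn})\ge kH(Y^n|X^n,s_0,s_n)$. Hence

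$$H(Y^n|X^n,s_0,s_n)+H(X^n|Y^n,s_0,s_n)\le n\bar v.$$

The error probability of the best guess is at most the conditional entropy. So, except with probability $n\bar v$, each of $X^n,Y^n$ is the best guess given the other and $(s_0,s_n)$. Such pairs lie in a union of $N^2$ matchings. The distributions $P,P'$ of $X^n,Y^n$ therefore satisfy

$$\|P\|_\alpha\le N^2\|P'\|_\alpha+n\bar v\qquad(\alpha>1).$$

By analyticity and symmetry, we may choose a small $\theta<0$ with $\Lambda_X(\theta)>\Lambda_Y(\theta)$. Take $\alpha=1-\theta/\ln2$. By (3), the two norms are $e^{n\Lambda_X(\theta)/\alpha}$ and $e^{n\Lambda_Y(\theta)/\alpha}$, up to constant factors. If $n$ is a sufficiently large multiple of $\log N$, we get $n\bar v\ge\frac12\|P\|_\alpha\ge N^{-C}$. ∎

# 4 Reduction to Standard Sources

## 4.1 Smooth Distributions

Let $\Gamma,u$ be analytic on a disc about zero and real on the real axis. Assume that $\Gamma(0)=\Gamma'(0)=u(0)=0$ and $\Gamma''(0)>0$. Fix a small $\theta_1>0$ and a smooth even function $0\le\chi\le1$ that equals one on $[-\theta_1,\theta_1]$ and vanishes outside $[-2\theta_1,2\theta_1]$. Define

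$$G_\ell(x)=\frac1{2\pi}\int\chi(t)\,e^{\ell\Gamma(it)+u(it)-itx}\,dt .$$

Write $\Gamma^*$ for the Legendre transform of $\Gamma$ near zero.

**Lemma 3** *Let $\kappa>0$ be small. If $|x|\le\kappa\ell$ and $\Gamma'(\theta)=x/\ell$, then*

$$G_\ell(x)=\frac{e^{-\ell\Gamma^*(x/\ell)+u(\theta)}}{\sqrt{2\pi\ell\Gamma''(\theta)}}\,\big(1+O(1/\ell)\big).\tag{7}$$

*If $|x|>\kappa\ell$, then $|G_\ell(x)|\le Ce^{-c\ell}x^{-4}$. These bounds are uniform over uniformly bounded $u$.*

**Proof:** The range $|t|>\theta_1$ contributes $O(e^{-c_1\ell})$, where $c_1$ does not depend on $\kappa$. Shift the remaining contour to real part $\theta$. The horizontal segments obey a bound of the same form, which is negligible compared with (7) when $\kappa$ is small. Laplace's method on the vertical segment gives (7).

For $|x|>\kappa\ell$, shift instead to the saddle point of $\pm\kappa\ell$. This gives $|G_\ell|\le Ce^{-c\ell}$. Eight integrations by parts give $|G_\ell(x)|\le C(\ell/x)^8$. Take the geometric mean of the two bounds. ∎

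The function $G_\ell$ has integral one. By Poisson summation, its restriction to $\mathbb Z$ has the same Fourier transform on $[-\pi,\pi]$ as $G_\ell$ itself.

## 4.2 Standard Sources

Fix a small $\kappa<\min\{h,1\}/4$. Given a block length $L$, put $B=\lceil Lh/2\rceil$ and $M=\lfloor2^{Lh-B}\rfloor$.

**Definition 4** *A **standard source** is an i.i.d. process whose letter consists of a header $U$, uniform on $\{1,\dots,M\}$, followed by $B+x(U)$ fair bits. Here $x$ is a nondecreasing integer-valued function with $|x|\le\kappa L$. We call $x(U)$ the **increment**, and denote its distribution by $\nu$.*

The information of a letter is $\log M+B+x(U)=Lh+x(U)+O(e^{-cL})$.

**Theorem 4** *For every source $X$ and every large $L$, there are a standard source $X^\circ$ and a causal channel with $2^{O(L)}$ states that have the following properties. The channel turns $X^\circ$ into a process with exactly the distribution of the $L$-blocks of $X$. The variation of information rate between input and output is at most $e^{-cL}$. If $\sigma=0$ the increment is zero. If $\sigma>0$, then*

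$$\sum_{x\in\mathbb Z}(1+x^2)|\nu(x)-G_L(x)|\le e^{-cL},\tag{8}$$

*where $G_L$ is formed from $\Gamma(\theta)=\Lambda(\theta)-h\theta$ and $u=0$.*

**Proof:** If $\sigma>0$, restrict $G_L$ to the integers in $[-\kappa L,\kappa L]$, normalize it, and round its masses to multiples of $1/M$. This gives (8). Whether or not $\sigma$ is positive, $\hat\nu(t)=e^{L\Gamma(it)}+O(e^{-cL})$ on the support of $\chi$.

The channel stores its previous output block $a$ and an auxiliary letter $K$, called the carry. Let $G^a$ be the function of Lemma 3 with $\ell=L$, with $\theta^2/2$ in place of $\Gamma$, and with $u(\theta)=\ln r_\theta(a)$. Let $Q_a$ be the quantile function of its normalized restriction to $[-\kappa L,\kappa L]$.

Put $m=2^{\lfloor L/4\rfloor}$. The carry consists of a uniform $j\in\{1,\dots,m\}$ and a uniform choice among $\lfloor2^{L+Q_a(j/m)}/m\rfloor$ symbols. Denote its distribution by $\gamma_a$. Its information is within $e^{-cL}$, in the sense of Lemma 1, of $L$ plus a variable with quantile function $Q_a$.

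We compare two pairs. The first consists of $K\sim\gamma_a$ and an independent letter of $X^\circ$. The second consists of a block $w\sim p(\cdot|a)$ and $K'\sim\gamma_w$. Subtract $L+Lh$ from their informations. Up to errors $O(e^{-cL})$, the results have densities

$$G^a*\nu\qquad\text{and}\qquad\sum_wp(w|a)\,G^w\big(\cdot-\iota(w|a)+Lh\big).$$

Since $r_\theta(w)=r_\theta(aw)+O(e^{-cL})$, the eigenvalue equation shows that both Fourier transforms are

$$\chi(t)e^{-Lt^2/2}\big(e^{L\Gamma(it)}r_{it}(a)+O(e^{-cL})\big).$$

So the densities are exponentially close in supremum norm. Their mass outside an interval of length $O(L)$ is exponentially small, so they are also exponentially close in $L^1$. Lemma 1 supplies a coupling of the two pairs that follows a partial bijection $\Phi_a$, except with probability $e^{-cL}$.

For a Markov chain, the channel uses this coupling to draw $(w,K')$ from $K$ and its input letter. By induction, the carry has distribution $\gamma_a$ given the past output. Hence the output distribution is exact.

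For a hidden Markov source, also store a distribution $\beta$ on its hidden states, with entries in $2^{-L}\mathbb Z$. Use the block distribution $p_\beta$ obtained by starting from $\beta$. After each block, replace $\beta$ by a random grid point that is within $O(2^{-L})$ of the posterior and whose mean is the posterior. By linearity, this produces exactly the distribution of $X$. The distributions $p_\beta$ and $p(\cdot|a)$ are exponentially close. So the two pairs still have a coupling that follows the same $\Phi_a$, except with probability $e^{-cL}$.

Finally, we bound the conditional entropies. Given the input and the first carry and block, apply the chain rule forward in time to the pairs $(w,K')$. Given the output and the last carry, apply it backward in time to the pairs of old carries and input letters. By Fano's inequality, each term is at most $e^{-cL}$. ∎

Suppose a machine with $N_0$ states couples $X^\circ$ and $Y^\circ$ at variation of information rate at most $v^\circ$. Attach the two channels, and emit each block one letter at a time. The triangle inequality for $v$ gives

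$$d_N(X,Y)\le v^\circ/L+e^{-cL}\qquad\text{for }N\ge N_02^{CL}.\tag{9}$$

## 4.3 Proof of Theorem 1(a) and (b)

**Proof of (a):** The lower bound holds because $h_{(X,Y)}\ge\max\{h_X,h_Y\}$. Suppose $h_X>h_Y$, and take $\kappa<(h_X-h_Y)/4$. Generate a letter of $X^\circ$ and a letter of $Y^\circ$ from one uniform variable, using two partitions of $[0,1]$ into intervals.

The first partition has intervals of length $O(2^{-L(h_X-\kappa)})$. The second has $O(2^{L(h_Y+\kappa)})$ intervals. So the first letter determines the second, except with probability $e^{-cL}$. It follows that $v^\circ\le L(h_X-h_Y)+e^{-cL}$. Apply (9) with $N_0=1$ and $L$ proportional to $\log N$. ∎

**Proof of (b):** By Theorem 2, only the upper bound remains. Give the two letters the same header $U$, and let them share as many bits as the shorter one has. Put $\Delta=x(U)-y(U)$.

The machine keeps a queue of at most $b$ bits that one side has used and the other has not. The longer letter takes its $|\Delta|$ extra bits from the queue, as far as these are available from the other side. Any further bits are drawn afresh and appended to the queue. Bits in excess of $b$ are dropped from the queue. Neither side uses a bit twice, so both marginals are exact. There are at most $2^{b+2}$ states.

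The signed queue length $Q_t$ is $Q_{t-1}+\Delta_t$ clipped to $[-b,b]$. If $e_t$ bits are dropped, then

$$Q_t^2\le(Q_{t-1}+\Delta_t)^2-2be_t.$$

The variation of information is the expected number of bits used by only one side. Summing the last inequality therefore gives

$$v^\circ\le\frac{E\Delta^2}{2b}+|E\Delta|.$$

By (8), $|E\Delta|\le e^{-cL}$. Also, $x(U)/\sqrt L$ and $y(U)/\sqrt L$ converge, with their second moments, to centered normal variables of variances $\sigma_X^2$ and $\sigma_Y^2$. Both functions are monotone, so $E\Delta^2=L(\sigma_X-\sigma_Y)^2+o(L)$. Apply (9) with $L=\lceil\sqrt{\log N}\rceil$ and $b=\log N-O(L)$. ∎

# 5 Sources with Equal Entropy and Variance Rates

By Theorem 3, it remains to prove the upper bound in Theorem 1(c). If the common value of $\sigma$ is zero, the two standard sources coincide and (9) suffices. So assume that $\sigma>0$.

Fix a large constant $A$, then a sufficiently small $\varepsilon>0$, and put $n=2^{\lfloor\varepsilon L\rfloor}$. The constants in $O(\cdot)$ below do not depend on $A$ or $\varepsilon$, provided that $A^2\varepsilon$ is small and $L$ is large. Primes refer to $Y^\circ$.

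**Theorem 5** *Under these assumptions, a machine with $2^{O(L)}$ states couples $n$ letters of $X^\circ$ with $n$ letters of $Y^\circ$, with variation of information $O(Ln^{2/3})$.*

Repeating this coupling independently and applying (9) proves Theorem 1(c).

The proof has three parts. We first couple the two random walks of increments. Next we describe this coupling by short records that can be computed from either source. Finally we match the randomness that remains in the letters.

## 5.1 The Dyadic Coupling

Let $x_t,y_t$ be the sums of the first $t$ increments, with distributions $f_t,f'_t$, and put $D_t=y_t-x_t$. For $m\le n$ and $\ell=mL$, Fourier inversion and (8) give $f_m=G_\ell+O(ne^{-cL})$. Hence (7) holds for $f_m$ on $|x|\le A\sqrt{\ell\log n}$, and the mass outside this range is at most $n^{-cA^2}$. Since the variances agree,

$$\frac{f'_m(y)}{f_m(x)}=1+O(\ell^{-2/5})\quad\text{if }|y|=O(\sqrt{\ell\log\ell})\text{ and }|y-x|=O(\log\ell).\tag{10}$$

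It follows that the numbers $\min\{f_n(s),f'_n(s)\}$, for $|s|\le C\sqrt{nL\log n}$, add up to $1-O(n^{-1/3})$. The machine selects such an $s$ with this probability. With the remaining probability, it draws $x_n,y_n$ from the leftover distributions and generates the two conditioned sequences independently. That requires storing only the endpoints and the current sums. *From now on we fix $s$ and condition on $x_n=y_n=s$.*

A **node** is a dyadic interval $I=(t_0,t_2]\subseteq(0,n]$ containing at least two integers. Its midpoint is $t_1$, its halves are $I^\pm$, and its length is $\ell=(t_2-t_0)L$. The root is $(0,n]$. The **branch** at $t$ is the chain of nodes containing $t$. For a node $I$ write

$$\mathbf x=(x_{t_0},x_{t_1},x_{t_2}),\qquad\Delta x=x_{t_2}-x_{t_0},\qquad u=x_{t_1}-\tfrac12(x_{t_0}+x_{t_2}),$$

and define $\mathbf y,\Delta y,u'$ in the same way.

As in [5], we couple the walks from the root downward. Given the endpoints of a node, spread each atom of the conditional distribution of $u$ over the unit interval centered on it. Call the resulting variable $\tilde u$, and define $\tilde u'$ similarly. Take both at the quantile of a fresh standard normal variable $g_I$. Put

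$$R_I=1+\frac{(\Delta x)^2+(\Delta y)^2}{\ell}+|\Delta x-\Delta y|,\qquad\tau^2=\frac{\ell}{4(\Gamma^*)''(\Delta x/\ell)}.$$

**Lemma 4** *If $(\Delta x)^2/\ell$ and $g_I^2$ are at most $A\log n$, then*

$$\tilde u=\tau g_I+O\big((1+|g_I|^3)/\sqrt\ell\big).\tag{11}$$

*The same holds for $\tilde u'$. With probability $1-O(1/n)$, every node has $|u-u'|=O(R_I+g_I^2)$, every branch has $\sum(R_I+g_I^2)=O(\log n)$, and $\max_t|D_t|=O(\log n)$.*

**Proof:** With $m=(t_2-t_0)/2$, the conditional probability of $u$ is proportional to $f_m(\Delta x/2+u)f_m(\Delta x/2-u)$. Expand (7) in $u$. The odd terms cancel. With $z=u/\tau$, this probability is therefore

$$(2\pi\tau^2)^{-1/2}\exp\big(-z^2/2+O((1+z^4)/\ell)\big).$$

The values outside the range of (7) have conditional mass $n^{-cA^2+O(A)}$, which is negligible at the quantiles considered.

Now sum by the midpoint rule, noting that $z^2/\ell$ is small throughout. For $z\ge0$ in the range considered, $P(\tilde u>\tau z)$ is the standard normal tail at $z$ multiplied by $\exp O((1+z^4)/\ell)$. The logarithmic derivative of the normal tail has magnitude at least $c(1+z)$. This and symmetry give (11).

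A chi-squared bound shows that $\sum g_I^2=O(\log n)$ on all branches, with probability $1-O(1/n)$. By (11), passing from a node to either half changes $w=|\Delta x|/\sqrt\ell$ to at most $w/\sqrt2+C(1+|g_I|)$. By induction, (11) applies at all nodes when $A$ is large, and $\sum w^2=O(\log n)$ on every branch. The same is true for $y$.

Next, $\tau=\sigma\sqrt\ell/2+O(w)$, so $|u-u'|=O(1+w^2+w'^2+g_I^2)$. On either half, the difference of the increments is $(\Delta x-\Delta y)/2\pm(u-u')$. Also $D_{t_1}=\frac12(D_{t_0}+D_{t_2})+u'-u$. Summing along branches proves the remaining assertions. ∎

Fix $D_{t_0},D_{t_2}$, with average $\bar D$. Let $P(\delta|\mathbf x)$ and $P'(\delta|\mathbf y)$ be the conditional distributions of $\delta=D_{t_1}$. Starting from either whole walk, the coupling is obtained by applying the corresponding kernels from the root downward. Put

$$\rho_I=f'_{t_2-t_0}(\Delta y)/f_{t_2-t_0}(\Delta x).$$

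Computing the joint probability of the two midpoints in two ways gives

$$P(\delta|\mathbf x)\,\rho_I=P'(\delta|\mathbf y)\,\rho_{I^-}\rho_{I^+}.\tag{12}$$

Fix a large constant $C_1$, chosen before $A$. Call $(\mathbf y,\delta)$ **central** if the increments of $y$ on both halves have size at most $C_1\sqrt{\ell\log\ell}$, and $\delta$ is within $C_1\log\ell$ of both $D_{t_0}$ and $D_{t_2}$.

In this range, $\tau/\tau'=1+\beta\Delta y/\ell+O((\log\ell)/\ell)$ for a constant $\beta$. So (11) gives $\tilde u=\tilde u'+\beta u'\Delta y/\ell+O(\ell^{-2/5})$. Given $\mathbf y$, the variable $\tilde u'$ is uniform on a unit interval. Consequently

$$P'(\delta|\mathbf y)=\Big(1-\big|\delta-\bar D+\beta u'\Delta y/\ell\big|\Big)_++O(\ell^{-2/5}),\tag{13}$$

and at most four values of $\delta$ have positive probability.

Thus the kernel varies on the scale $\sqrt\ell$. A few leading digits of $\mathbf y$ will usually be enough to sample it.

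## 5.2 Recording the Coupling

Each standard letter contains two disjoint groups of $\lfloor Lh/8\rfloor$ fair bits. Extend each group, using independent auxiliary bits, to a uniform variable on $[0,1)$. We call these variables **dice**. They are independent of the walk. A node uses the dice of the letter at its midpoint.

For $0\le k\le k_I:=\lfloor(\log\ell)/5\rfloor$, partition $\mathbb Z$ into dyadic intervals of length $2^{\lfloor(\log\ell)/2\rfloor-k}$. A **$k$-cell** is a product of three such intervals. Call $y_{t_1}$ **interior** if it is more than $2C_1\log\ell$ from the ends of its interval at level $k_I$.

Let $q_k(\delta)$ be the minimum of $P'(\delta|\cdot)$ over the $k$-cell containing $\mathbf y$, provided that $\delta$ forms a central pair with every point of the $0$-cell. Otherwise put $q_k(\delta)=0$. Also put $q_{-1}=0$.

The following procedure produces the coupling from the letters of $Y^\circ$ and their dice.

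1. Visit the nodes from the root downward. If $y_{t_1}$ is interior, lay out consecutive intervals of lengths $q_k(\delta)-q_{k-1}(\delta)$, starting at zero, in lexicographic order of $(k,\delta)$. If the first die falls in one of these, make a **short** first record. It consists of $D_{t_0},\delta,D_{t_2},k$ and the $k$-cell.

   Divide the rest of $[0,1)$ so that $\delta$ has distribution $P'(\cdot|\mathbf y)$. If the die falls there, the first record consists of $D_{t_0},\delta,D_{t_2}$ and $\mathbf y$.

2. Visit the nodes from the bottom upward. Put $\lambda_I=1-\ell^{-1/3}$, and let $\omega_I$ be the second die. **Mark** $I$ if $\lambda_I\le\rho_I\le1/\lambda_I$ and $\omega_I<\lambda_I/\rho_I$.

   Call $I$ **quiet** if it is neither the root nor a lowest node, its first record is short, both its halves are marked, and $\omega_I<\lambda_I^2$. By (10), a quiet node is marked. Its second record says only that it is quiet. The second record of any other node lists $\mathbf y$, whether the node is marked, and whether those halves that are nodes are marked.

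The collection of all records is the **configuration**. It determines both walks, since the lowest nodes are never quiet. The marks serve to cancel the factors $\rho$ in (12), as the next proof shows.

**Lemma 5** *The same distribution of configurations can be produced from the letters of $X^\circ$ and their dice, in one downward pass. Both procedures have the following property. Given the earlier steps, a step at $I$ produces a specified record (or pair of records) if and only if*

*(i) it agrees with the earlier records of $I$, its parent and its halves on shared entries;*

*(ii) each of the three values of the input walk at $t_0,t_1,t_2$ lies in a specified set; and*

*(iii) the die lies in a specified set.*

*These sets depend only on the records of $I$ made up to and including that step. The partition used for each die has $\ell^{O(1)}$ intervals.*

**Proof:** For $Y^\circ$ this follows from the construction. The only point to note is that the cells are nested, so the interval assigned to $(k,\delta)$ depends on $\mathbf y$ only through its $k$-cell.

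For $X^\circ$, draw both records of $I$ from their conditional distribution given the walk $x$ and the earlier records. This distribution depends only on $\mathbf x,D_{t_0},D_{t_2}$ and, except at the root, on whether $I$ is marked.

Suppose $I$ is marked. Then $\omega_I$ is conditionally uniform on $[0,\lambda_I/\rho_I)$. Consider a possible quiet outcome $(k,\delta)$, and put $q=q_k(\delta)-q_{k-1}(\delta)$. By (12), its probability is

$$P(\delta|\mathbf x)\cdot\frac q{P'(\delta|\mathbf y)}\cdot\frac{\lambda_{I^-}\lambda_{I^+}}{\rho_{I^-}\rho_{I^+}}\cdot\lambda_I\rho_I=q\,\lambda_I\lambda_{I^-}\lambda_{I^+}.$$

Assign to this outcome the initial fraction $\lambda_I\lambda_{I^-}\lambda_{I^+}$ of its interval in Step 1. This set depends only on the record.

For fixed $\mathbf x$, any two possible quiet outcomes have values of $\delta$ within $2C_1\log\ell$ of each other. Their midpoints are interior, so they have the same $k_I$-cell. Their assigned sets are therefore disjoint. All other outcomes record $\mathbf y$, and hence $\mathbf x$, exactly. Divide the rest of $[0,1)$ among them in a fixed order. ∎

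We now give each record an integer **weight**. For a short record, it is the ceiling of

$$1+k+|\delta-\bar D|+\ell^{-1/2}\cdot(\text{largest distance between its three intervals}).$$

A quiet second record has weight one. Every other record has weight $\lceil\log\ell\rceil$. All weights are $O(\log\ell)$.

Given the first record of the parent, there are $2^{O(j)}$ first records of weight $j$. This is because the parent locates the endpoints to within $O(\sqrt\ell)$, and all increments are $O(\ell)$. Given a first record, there are likewise $2^{O(j)}$ second records of weight $j$. Hence *the records on a branch take only $2^{O(L)}$ values of total weight $O(L)$.*

We say that **overflow** occurs if some branch has total weight greater than $L$.

**Lemma 6** *Overflow has probability $O(1/n)$.*

**Proof:** Nodes with $R_I>\log\ell$ have weight $O(R_I)$, and are covered by Lemma 4. At any other node, let $k_I^*$ be the level of its first record if that record is short, and $k_I+1$ otherwise. Condition on the walk values and first records at its ancestors.

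For large $C_1$, centrality on the whole $0$-cell fails with probability $O(\ell^{-1/2})$, by (11). The midpoint fails to be interior with probability $O(\ell^{-1/4})$, since each of its values has probability $O(\ell^{-1/2})$. Over a $k$-cell, the main term of (13) varies by

$$O\big(2^{-k}(1+(|u'|+|\Delta y|)/\sqrt\ell)\big).$$

Averaging over the midpoint gives

$$P(k_I^*>k\mid\text{ancestors})\le CR_I2^{-k}\qquad(0\le k\le k_I).$$

So, for a suitable $C$, the product of the factors $2^{k_I^*/2}/(CR_I)$ along a branch has expectation at most one. Markov's inequality, a union bound and Lemma 4 give $\sum k_I^*=O(\log n)$ on all branches, with probability $1-O(1/n)$. On the event of Lemma 4, a first record has weight $O(k_I^*+R_I+g_I^2)$. This bounds the first records.

Apart from the root and the lowest nodes, a node with a short first record is quiet unless $\omega_J\ge\lambda_J^2$ for some $J\in\{I,I^-,I^+\}$. These events are independent over $J$, with probabilities at most $2\ell_J^{-1/3}$. Multiply the numbers $\ell_J^{1/3}$ over those events that occur among the nodes of a branch and their halves. The product has expectation at most $3^{2\log n}$. Markov's inequality and a union bound again give a total weight $O(\log n)$.

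For small $\varepsilon$, the total is less than $L$. ∎

## 5.3 Construction of the Machine

**Proof (of Theorem 5):** Overflow has the same probability under both procedures. The machine first decides, with this probability, whether it occurs.

*Overflow.* In this case the machine generates the two sides independently, each conditioned on overflow. We must check that this can be done with few states.

For either procedure, select the first step $j$ after which the records made so far have weight greater than $L$ on some branch. At time $t$, store $j$, the walk values at $t-1$ and $t$, and those records from the first $j$ steps that lie on the branch at $t$. These records have weight $L+O(\log n)$, so there are $2^{O(L)}$ states.

The conditions in Lemma 5 can be checked on consecutive states and the current letter with its dice. So can the requirement that the first $j-1$ steps cause no overflow. One more bit verifies that step $j$ causes overflow at some time. Later steps impose no conditions. Thus, after integrating out the auxiliary bits, the joint distribution of states and letters is a product of local factors. A machine can generate it exactly.

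*No overflow.* Let $\xi_t$ consist of all records on the branch at $t$. It takes $2^{O(L)}$ values. By Lemma 5, the possible sequences $\xi$ are specified by conditions on consecutive pairs, and their probabilities are

$$\pi(\xi)=\frac1{f_n(s)}\prod_tp_t(\xi_t)=\frac1{f'_n(s)}\prod_tp'_t(\xi_t).\tag{14}$$

Here $p_t$ is $\nu(x_t-x_{t-1})$ times the measure of the set prescribed for the dice at time $t$. Hence $\xi$, conditioned on no overflow, is a Markov chain. Given $\xi$, the letters of $X^\circ$ are independent, with distributions $\boldsymbol\phi_t$ determined by $\xi_t$. The same holds for $Y^\circ$, with distributions $\boldsymbol\phi'_t$.

The bits of a letter locate each of its dice in an interval of length $2^{-\lfloor Lh/8\rfloor}$. The probability that any such interval meets a boundary of the partition used for that die is at most $n^{O(1)}2^{-Lh/8}\le1/n$. Outside this event, either sequence of letters determines $\xi$. Moreover, the conditional informations of the letters at time $t$ are then

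$$m_t=\log M+B+x_t-x_{t-1}+\log p_t$$

and the analogous $m'_t$. Put

$$Z_t=\sum_{j\le t}(m_j-m'_j)=-D_t+\log\prod_{j\le t}\frac{p_j}{p'_j}.$$

We claim that $Z_t$ is a function of $\xi_t$, and that it is $O(L)$ except with probability $O(1/n)$.

Any two possible pasts ending at $\xi_t$ can be joined to the same future. So (14) shows that they have the same ratio $\prod_{j\le t}p_j/p'_j$. This ratio therefore equals $\alpha/\alpha'$, where $\alpha$ is the sum of $\prod_{j\le t}p_j$ over these pasts, and $\alpha'$ is defined similarly.

Distinct pasts prescribe disjoint sets of increments and dice, since otherwise one input would produce two configurations. Hence $\alpha\le1$. The corresponding sum over futures is also at most one. By (14), $\alpha\ge f_n(s)\pi(\xi_t)$. The same bounds hold for $\alpha'$.

Now $f_n(s),f'_n(s)\ge n^{-O(1)}$. Since $\xi_t$ takes $2^{O(L)}$ values, $\pi(\xi_t)\ge2^{-O(L)}$ except with probability $1/n$. Together with the bound on $D_t$ in Lemma 4, this proves the claim.

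Choose $b=O(L)$ such that $|Z_t|\le b-L$ except with probability $O(1/n)$, and clip $Z_t$ to this range. The machine generates $\xi$. It also stores a carry $K_t$, uniform on $\lceil2^{b+Z_t}\rceil$ points, starting with a fresh $K_0$.

At time $t$ it draws $X_t^\circ\sim\boldsymbol\phi_t$. It then converts $(K_{t-1},X_t^\circ)$ into $(Y_t^\circ,K_t)$, using the coupling of Lemma 1 between the two product distributions. By induction, given $\xi$, the carry $K_t$ is uniform and independent of $Y_1^\circ,\dots,Y_t^\circ$. So both marginals are exact.

Except with probability $O(1/n)$, the informations of the two pairs differ by $O(2^{-L})$. Thus the average error in Lemma 1 is $O(1/n)$. Apply the chain rule forward and backward, as in Theorem 4, together with Fano's and Jensen's inequalities. Given $\xi$, the variation of information is $O(L+L\sqrt n)$.

Removing the conditioning on $\xi$ adds $O(L\sqrt n)$, again by Fano's inequality. The two cases in which the sides are generated independently have total probability $O(n^{-1/3})$. They add $O(Ln^{2/3})$. ∎

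# 6 Order Reduction

At order one, every optimal reduced approximation of a distribution is an aggregation [15, Theorem 8]. Aggregation is also the basis of much of the work on reducing Markov chains [3].

For large $N$ the criterion changes. A proper aggregation of a positive distribution loses entropy, so its distance from the original i.i.d. source stays bounded away from zero. By Theorem 1, a model should first match $h$, and then come as close as possible to $\sigma$. When $\sigma$ is not small, both can be matched with almost the smallest possible alphabet, whatever the order of the original source.

**Theorem 6** *Let $X$ be a source with entropy rate $h$ and $\sigma_X\ge1.1$ bits. Then there is an irreducible aperiodic Markov chain $Y$, with at most $\lfloor2^h\rfloor+2$ states, such that $d_N(X,Y)\le N^{-c}$ for large $N$. No source on fewer than $2^h$ letters satisfies $d_N(X,Y)\to0$.*

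**Proof:** The last assertion follows from Theorem 1(a).

Put $m=\lfloor2^h\rfloor+1$. For $1\le t\le m$, let $\boldsymbol\psi_t$ consist of $\lfloor t\rfloor$ masses $1/t$ and the remainder $q$, omitted if it is zero. Its entropy increases continuously and strictly from $0$ to $\log m>h$. The variance of its information is at most $q\log^2(1/q)<1.13$.

Let $Z$ be a chain on $\{0,1\}$ that is resampled from $[p\ \ 1-p]$ with probability $\gamma\in(0,1]$ at each step. Put $Y_j=0$ when $Z_j=0$. Otherwise draw $Y_j$ independently from $\boldsymbol\psi_t$. Then $Y$ is a Markov chain with positive transition probabilities and at most $m+1$ states. For fixed small $p$, the equation

$$h_Z+(1-p)H(\boldsymbol\psi_t)=h$$

determines $t$ continuously from $\gamma$. So $\sigma_Y$ is continuous in $\gamma$. At $\gamma=1$ we have $\sigma_Y^2\le1.13+O(p\log^2p)<1.1^2$.

The conditional mean of $\iota(Y^n)$ given $Z$ is $\iota(Z^n)+H(\boldsymbol\psi_t)\sum_{j\le n}Z_j$. As $\gamma\to0$, the first term has bounded variance rate, while the sum has variance rate $p(1-p)(2-\gamma)/\gamma$. Since $H(\boldsymbol\psi_t)$ stays bounded away from zero, $\sigma_Y\to\infty$. Some $\gamma$ therefore gives $\sigma_Y=\sigma_X$, and Theorem 1(c) applies. ∎

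# 7 Conclusions

We have extended the variation of information distance to irreducible aperiodic Markov chains and to hidden Markov sources satisfying a positivity condition, by counting the states of the coupling. The limit of $d_N$ is the pseudometric $|h_X-h_Y|$. Among sources with the same entropy rate, $\sqrt{2d_N\log N}$ converges to the pseudometric $|\sigma_X-\sigma_Y|$. When both vanish, polynomially many states suffice.

Several questions remain. The exponents in Theorem 1(c) have not been matched. We have given no lower bound when all Rényi entropy rates agree, a case related to the finite equivalence problem of [13]. Hidden Markov models without the positivity condition are not covered, because they need not satisfy (1).
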